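# The limits of soft penalisation in factor analysis with small error variances and surplus factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Heywood cases in exploratory factor analysis often arise because a true error variance is small or because too many factors are fitted. Maximum softly penalised likelihood (Sterzinger, Kosmidis and Moustaki, 2025) prevents them, but its asymptotic theory covers neither situation. We determine how accurate the method can be in both, for the normal model with fixed numbers of items and factors.

First, let two factors be fitted to a one-factor model with at least four items, nonzero loadings and one error variance of order $n^{-1/2}$. With probability bounded away from zero, the estimates based on the penalties of Akaike (1987) and Hirose et al. (2011) then miss the error variances by a fixed amount at every penalty strength simultaneously.

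Second, we study rates $n^{-a}$ that hold uniformly in the error variances. We assume fixed loadings that satisfy a row-deletion condition, at least three items per fitted factor, and covariance eigenvalues bounded above and away from zero. Suppose that the true number of factors is positive and smaller than the fitted one. Over all fixed, rotation-invariant, boundary-avoiding penalties of smoothness $s\in(0,2]$, and all deterministic scalings, the best exponent is exactly $a=3/(6+s)$. An explicit penalty attains it.

Third, under the same assumptions, scaling that penalty by means of a pilot fit restores the rate $n^{-1/2}$.

## 1 Introduction

Maximum likelihood (ML) estimates of the error variances in a factor model are frequently zero or negative. Two well-documented causes of these Heywood cases are a true error variance near zero and the extraction of too many factors (van Driel, 1978; Cooperman and Waller, 2022). A long-standing remedy is to add to the log-likelihood a penalty that diverges at the boundary (Martin and McDonald, 1975; Akaike, 1987; Hirose et al., 2011).

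Sterzinger, Kosmidis and Moustaki (2025), henceforth SKM, give a general theory for this remedy. They show that a penalty $c_nP(\theta)$ that diverges at the boundary always yields interior maximum penalised likelihood (MPL) estimates. If $P$ is continuously differentiable and $c_n=o_p(\sqrt n)$, the estimator is also asymptotically equivalent to ML. They recommend the penalties of Akaike and Hirose et al. with $c_n=\sqrt{2/n}$.

The equivalence is proved at a fixed, regular, strongly identifiable interior parameter, where Heywood cases eventually stop occurring even without a penalty. It therefore leaves open how accurate the estimates are when the penalty is needed. In two of SKM's three data examples, for instance, the Heywood cases occur with more factors than BIC selects.

Surplus factors have a literature of their own. Geweke and Singleton (1980) and Tumura and Sato (1980) describe the resulting loss of identifiability. Drton (2009) finds the tangent cones at singular points of the one-factor model and the limits of the likelihood ratio statistic there. Drton et al. (2025) compute learning coefficients, and Nguyen and Hirose (2026) study the consistency of BIC. Kano (1990, 1991) obtains consistency and a limit distribution for the noniterative estimator of Ihara and Kano (1986) when too many factors are fitted. In a general setting, Yoshida and Yoshida (2022) use penalties to select among observationally equivalent parameters. We know of no earlier lower bound that applies to every penalty in a smoothness class.

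This paper gives such a bound and shows that it is sharp. Surplus factors call for a strong penalty, and small error variances call for a weak one. We prove that no deterministic scaling of a fixed smooth penalty meets both demands at the parametric rate. Under the conditions of Section 2, the limit is $n^{-3/8}$ for twice continuously differentiable penalties, and $n^{-3/7}$ for continuously differentiable ones. We also give an example in which the two penalties used by SKM fail under every scaling, including data-driven ones. Finally, we construct a penalty and a data-driven scaling that achieve $n^{-1/2}$.

Sections 2 and 3 introduce the model and the estimators. Section 4 gives the example, Section 5 the optimal rates under deterministic scaling, and Section 6 the data-driven estimator. Section 7 concludes. All proofs are in the supplementary material that follows the references.

## 2 Exploratory factor analysis with surplus factors

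Let $S$ be the sample covariance matrix, with divisor $n>p$, of $n$ independent observations from $\mathrm N_p(\mu,\Sigma_0)$. The fitted model is
$$\Sigma=\Lambda\Lambda^\top+\Psi,$$
where $\Lambda$ is $p\times q$ and $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)$ has positive diagonal. Let $\Theta$ be the set of these parameters $\theta$. Both $p$ and $q\ge1$ are fixed.

Every criterion below is invariant under rotations of $\Lambda$, so we write $G=\Lambda\Lambda^\top$ and $\theta=(G,\Psi)$ when convenient. Up to a constant, the profile log-likelihood is $-nF(\Sigma)$, where
$$F(\Sigma)=\tfrac12\{\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-p\}.$$

The true covariance matrix is $\Sigma_0=G_0+\Psi_0$, with $G_0=\Lambda_0\Lambda_0^\top$ for a $p\times q_0$ matrix $\Lambda_0$ of rank $q_0\le q$. With $\|\cdot\|$ denoting the spectral norm, estimation error is measured by
$$d(\theta,\theta_0)=\|G-G_0\|+\|\Psi-\Psi_0\|.$$

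Sections 5 and 6 use a row-deletion condition in the spirit of Anderson and Rubin (1956):

**R)** $p\ge3q$, and $\Lambda_0$ still has rank $q_0$ after any $q+q_0$ of its rows are deleted.

When $p\ge 3q$, this holds for almost every $\Lambda_0$ of each rank $q_0\le q$.

For $0<\eta<1$, let $\mathcal K_\eta(\Lambda_0)$ consist of all $(G_0,\Psi_0)\in\Theta$ for which the eigenvalues of $\Sigma_0$ lie in $[\eta,1/\eta]$. No separate lower bound is placed on the error variances. An estimator $\tilde\theta$ **has exponent $a$ at $\Lambda_0$** if, for every $\eta$,
$$d(\tilde\theta,\theta_0)=O_p(n^{-a})\quad\text{uniformly over }\theta_0\in\mathcal K_\eta(\Lambda_0).$$

The loadings are held fixed for a reason. Let $e_j$ be the $j$th coordinate vector. If $q_0<q$, we can append the column $\sqrt t\,e_j$ to $\Lambda_0$ and reduce $\psi_{0j}$ by $t$ without changing $\Sigma_0$. Hence no estimator is consistent uniformly in the loadings.

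## 3 Maximum penalised likelihood

An MPL estimator is any global maximiser
$$\tilde\theta\in\arg\max_{\theta\in\Theta}\{-nF(\Sigma)+c_nP(\theta)\},\qquad c_n>0. \tag{1}$$
The penalties of Akaike (1987) and Hirose et al. (2011) are, respectively,
$$P(\theta)=-\sum_{j=1}^p\frac{G_{jj}}{\psi_j}\qquad\text{and}\qquad P(\theta)=-\sum_{j=1}^p\frac{S_{jj}}{\psi_j}. \tag{2}$$

For $0<s\le2$, we say that $P$ is a **penalty of smoothness $s$** if the following hold.

**P1)** $P$ is nonpositive, rotation-invariant, and depends on neither $n$ nor the data.

**P2)** $P\to-\infty$ along every sequence in $\Theta$ whose limit has singular $\Psi$ and nonsingular $\Sigma$.

**P3)** As a function of $(\Lambda,\Psi)\in\Theta$, $P$ is locally Hölder of order $s$ if $s\le1$. If $s>1$, it has a gradient that is locally Hölder of order $s-1$.

Maximisers exist for these penalties and for those in (2), by SKM's Theorem 4.1 and the discussion after it. Condition P2 is their E3. Conditions P1 and P3 correspond to the requirements on $P$ in their N4. They impose differentiability on a rotation-restricted parameter space, whereas P3 applies to all of $\Theta$, including rank-deficient loadings.

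## 4 The penalties of Akaike and Hirose et al.

The first result shows that the penalties in (2) cannot be made uniformly consistent by tuning.

**Theorem 1 (Failure at every scaling).** *Let $p\ge4$ and $q=2$. Let the true covariance matrix be $\lambda\lambda^\top+\Psi_n$, where $\lambda\in\mathbb R^p$ has no zero entries. Suppose that the first diagonal entry of $\Psi_n$ is positive and $O(n^{-1/2})$, and that the others are positive and fixed. For either penalty in (2), there is a $\delta>0$ such that:*

*(a) On an event whose probability has positive lower limit, every maximiser in (1), for every value of $c_n>0$, satisfies $\|\tilde\Psi-\Psi_n\|>\delta$.*

*(b) If $c_n$ is possibly random and $\sqrt n\,c_n\to\infty$ in probability, then $\Pr(\|\tilde\Psi-\Psi_n\|>\delta)\to1$.*

The proof is in Section S2. Part (a) covers SKM's recommended scaling, any data-driven rule, and even a choice made with knowledge of the true parameter. It does not contradict SKM's consistency theorem, whose identifiability assumption fails here.

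The failure has a simple mechanism. The penalty lifts $\tilde\psi_1$ away from zero, which slightly distorts the fitted covariances. The surplus factor reduces that distortion best by concentrating on a single other item. In doing so, it absorbs a non-vanishing part of that item's error variance.

## 5 Rates under deterministic scaling

### 5.1 A lower bound for all penalties

**Theorem 2 (Lower bound).** *Let $P$ be a penalty of smoothness $s\in(0,2]$, and let $c_n>0$ be any deterministic sequence. Assume that*

*L1) $\theta_0\in\Theta$ has $q_0<q$ factors, and its loadings satisfy R;*

*L2) $\theta_n\in\Theta$ and $d(\theta_n,\theta_*)=O(n^{-1/2})$, for some $\theta_*=(G_*,\Psi_*)$ with $\Psi_*$ singular and $G_*+\Psi_*$ nonsingular.*

*If $a>3/(6+s)$, then at least one of the following is false:*
$$d(\tilde\theta,\theta_0)=O_p(n^{-a})\ \text{ under }\theta_0,\qquad d(\tilde\theta,\theta_n)=O_p(n^{-a})\ \text{ under }\theta_n.$$
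*In particular, $\tilde\theta$ has no exponent above $3/(6+s)$ at any $\Lambda_0$ that satisfies R with $1\le q_0<q$.*

The proof is in Section S3. The models in L2 may have exactly $q$ factors. The bound therefore applies even if small error variances and surplus factors never occur together.

The proof compares two requirements for an error of order $r$. At $\theta_0$, with positive probability, moving further from the truth gains log-likelihood of order $n^{-1/2}/r$. The penalty can resist by at most a multiple of $c_nr^{s/2}$, so
$$c_n\gtrsim n^{-1/2}r^{-1-s/2}.$$
Near $\theta_*$, moving a distance $r$ costs log-likelihood of order at most $nr^2$. If $c_n$ exceeds $nr^2$ by a power of $n$, the estimate can stay that close only if $P$ fails to diverge at the boundary. The two requirements meet at $r=n^{-3/(6+s)}$.

### 5.2 A penalty that attains the bound

Let $T=\operatorname{tr}(\Psi^{-1}\Sigma)$. Let $y_1\ge\dots\ge y_q$ be the eigenvalues of $\Lambda^\top\Sigma^{-1}\Lambda$, which are the squared canonical correlations between items and factors. Define
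$$P_s(\theta)=-\sum_{k=1}^q\log\{1+(Ty_k)^{s/2}\}. \tag{3}$$
This penalty is invariant under rotation of the factors and rescaling of the items. For $s=2$, it is the analytic function
$$P_2(\theta)=-\log\det\{I_q+\operatorname{tr}(\Psi^{-1}\Sigma)\,\Lambda^\top\Sigma^{-1}\Lambda\}.$$

Penalty (3) draws on logarithmic boundary penalties (Chung et al., 2013), the log-determinant surrogate for rank (Fazel, Hindi and Boyd, 2003) and bridge penalties (Knight and Fu, 2000). The multiplier $T$ counters the mechanism behind Theorem 1, because it makes a weak factor more expensive as any error variance becomes small.

**Theorem 3 (Attainment).** *For $0<s\le2$, $P_s$ is a penalty of smoothness $s$. With $c_n=n^{s/(6+s)}$, its MPL estimator has exponent $3/(6+s)$ at every $\Lambda_0$ that satisfies R, for all $0\le q_0\le q$.*

The proof is in Section S4. Together, Theorems 2 and 3 determine the optimal exponent under R when $1\le q_0<q$. For twice continuously differentiable penalties it is $3/8$, attained by $P_2$ with $c_n=n^{1/4}$. For continuously differentiable penalties, the supremum of the attainable exponents is $3/7$, as letting $s\downarrow1$ shows.

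## 6 Data-driven scaling

Theorem 2 concerns deterministic scalings, whereas SKM's conditions also permit random ones. A random scaling cannot repair the penalties in (2), but it removes the loss of rate for (3).

**Theorem 4 (Uniform $\sqrt n$-consistency).** *Let $0<s\le2$. Let $\check\theta$ be an MPL estimate with penalty $P_s$ and scaling $1$. Let $\tilde\theta$ be an MPL estimate with the same penalty and scaling*
$$\hat c_n=\{1+\sqrt n/T(\check\theta)\}^{s/2}.$$
*Then $\tilde\theta$ has exponent $1/2$ at every $\Lambda_0$ that satisfies R, for all $0\le q_0\le q$.*

The proof is in Section S4. The estimator never gives a Heywood case, is equivariant under rescaling of the items, and needs no knowledge of $q_0$. When $p\ge6$, it is $\sqrt n$-consistent in the example of Theorem 1.

For $1<s<2$, the penalty is continuously differentiable and $\hat c_n\le(1+\sqrt n)^{s/2}=o(\sqrt n)$. SKM's Theorem 5.2 then gives asymptotic equivalence to ML wherever its regularity conditions hold.

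## 7 Concluding remarks

Penalties and scalings that are asymptotically equivalent at regular parameters can behave very differently in the situations that produce Heywood cases. With two factors fitted to a one-factor model, the two classical penalties are not uniformly consistent under any scaling. Under R, a better penalty with deterministic scaling reaches the exponent $3/(6+s)$, and no penalty of the same smoothness does better in the presence of surplus factors. A pilot fit recovers the parametric rate.

These results concern global maximisers and fixed loadings, and they do not address computation or finite-sample constants. Theorem 1 is proved only for two fitted factors. Theorem 2 determines the power of $n$ and leaves room for logarithmic improvements. Numerical study of (3), and extensions to factor models for binary items, are natural next steps.

## Supplementary material

### S1 Preliminaries

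Write $Q=-P$ and $\sigma^2=c_n/n$, so that (1) minimises $F+\sigma^2Q$. The letter $C$ denotes positive constants that may change between occurrences. The symbol $\preceq$ denotes the semidefinite order.

We have $F(\Sigma)=\frac12\sum_i(x_i-1-\log x_i)$, where the $x_i$ are the eigenvalues of $\Sigma^{-1}S$. Also $\nabla F(\Sigma)=\frac12\Sigma^{-1}(\Sigma-S)\Sigma^{-1}$. Let $S$ range over a compact set of positive definite matrices. A bound on $F(\Sigma)$ then confines $\Sigma$ to another such set. On such sets,
$$F(\Sigma)\asymp\|\Sigma-S\|^2,\qquad |F(\Sigma')-F(\Sigma)|\le C\|\Sigma'-\Sigma\|\,(\|\Sigma-S\|+\|\Sigma'-S\|). \tag{S1}$$

For positive definite $\Sigma_0$, put $\langle X,Y\rangle=\operatorname{tr}(\Sigma_0^{-1}X\Sigma_0^{-1}Y)$ and $|X|^2=\langle X,X\rangle$. Suppose that $\epsilon\to0$ and that $S,\Sigma,\Sigma'$ are all $\Sigma_0+O(\epsilon)$. Integrating the gradient along segments gives
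$$F(\Sigma)=\tfrac14|\Sigma-S|^2+o(\epsilon^2). \tag{S2}$$
If also $\Sigma'-\Sigma=o(\epsilon)$, then
$$F(\Sigma')-F(\Sigma)=\tfrac12\langle\Sigma'-\Sigma,\Sigma-S\rangle+o(\epsilon\|\Sigma'-\Sigma\|). \tag{S3}$$

All four theorems use the following operation, which transfers variance between one item's error and the common factors.

**Lemma A1.** *Let $(G,\Psi)\in\Theta$, and let $A$ be a possibly empty set of items with $G_{AA}$ invertible. Put*
$$M=G-G_{\cdot A}G_{AA}^{-1}G_{A\cdot}.$$
*Suppose that $t=M_{jj}>0$, and let $b=Me_j-te_j$. For $0<t'<t+\psi_j$, define*
$$G'=G+(t'-t)e_je_j^\top+\Big(\frac1{t'}-\frac1t\Big)bb^\top,\qquad \Psi'=\Psi-(t'-t)e_je_j^\top.$$
*Then $(G',\Psi')\in\Theta$, $G'_{A\cdot}=G_{A\cdot}$, and $\Sigma'=\Sigma+(1/t'-1/t)bb^\top$.*

*Proof.* The Schur complement $M$ is positive semidefinite, has rank $\operatorname{rank}(G)-|A|$, and vanishes on the rows in $A$. A further Schur complement gives
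$$M=M_1+t^{-1}(te_j+b)(te_j+b)^\top,$$
with $M_1\succeq0$ of rank one less. Replacing $t$ by $t'$ in the last term produces $G'$. Hence $G'$ is positive semidefinite of rank at most $q$. The other claims follow from the definitions. ∎

**Lemma A2.** *Let $\Lambda_0$ satisfy R and let $\theta_0\in\mathcal K_\eta(\Lambda_0)$. Suppose that $\theta\in\Theta$ and $\|\Sigma-\Sigma_0\|\le\epsilon$, with $\epsilon$ sufficiently small. Put $D=\Psi_0-\Psi$. There is a set $A$ of $q_0$ items such that, with $M$ as in Lemma A1,*

*(i) $\|G_{AA}^{-1}\|\le C$, $\ \|(G-G_0)_{A\cdot}\|\le C\epsilon$, and $\operatorname{rank}M\le q-q_0$;*

*(ii) $\|G-M-G_0\|\le C\epsilon$ and $\|M-D\|\le C\epsilon$;*

*(iii) $G\succeq G_0-C\epsilon I$ and $\Psi\preceq\Psi_0+C\epsilon I$;*

*(iv) $d(\theta,\theta_0)\le C\{\epsilon+\operatorname{eig}_{q_0+1}(G)\}$, where $\operatorname{eig}_k$ is the $k$th largest eigenvalue.*

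*The constants and the threshold for $\epsilon$ depend only on $\Lambda_0$, $q$ and $\eta$.*

*Proof.* We have $D=(G-G_0)-(\Sigma-\Sigma_0)$, and $G-G_0$ has rank at most $q+q_0$. By Weyl's inequality for singular values, at most $q+q_0$ diagonal entries of $D$ exceed $\epsilon$ in absolute value. By R, the remaining items contain a set $A$ that indexes $q_0$ independent rows of $\Lambda_0$. There are finitely many such sets, so (i) follows.

Since $(G_0)_{\cdot A}(G_0)_{AA}^{-1}(G_0)_{A\cdot}=G_0$, (i) implies (ii). Then $M\succeq0$ gives (iii).

By (iii), the negative entries of $D$ are $O(\epsilon)$. If $D_{jj}=t>0$, then $G\succeq G_0+te_je_j^\top-C\epsilon I$. Condition R implies that $e_j$ is outside the column space of $\Lambda_0$. As $t\le1/\eta$,
$$\operatorname{eig}_{q_0+1}(G_0+te_je_j^\top)\ge\min(t,1)\operatorname{eig}_{q_0+1}(G_0+e_je_j^\top)\ge t/C.$$
Thus $\|D\|\le C\{\epsilon+\operatorname{eig}_{q_0+1}(G)\}$. Finally, $d(\theta,\theta_0)\le2\|D\|+\epsilon$, which proves (iv). ∎

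### S2 Failure at every scaling

Both estimators based on (2) are equivariant under rescaling of the items. We may therefore assume that $\lambda_1=1$, that every $\lambda_i>0$, and that $\Psi_n\to\Psi_*=\operatorname{diag}(0,1,\dots,1)$. Put $\Sigma_*=\lambda\lambda^\top+\Psi_*$.

With indices ranging over $2,\dots,p$, define
$$f(w)=\sum_{i\ne k}(w_iw_k+\lambda_i\lambda_k)^2,\qquad f_j=\sum_{\substack{i\ne k\\ i,k\ne j}}\lambda_i^2\lambda_k^2>0.$$

**Lemma A3.** *Every minimising sequence for $f$ has a subsequence along which, for some $j$ and all $i\ne j$,*
$$|w_j|\to\infty,\qquad w_i\to0,\qquad w_jw_i\to-\lambda_j\lambda_i.$$

*Proof.* Taking $w_i=-\lambda_j\lambda_i/w_j$ for $i\neq j$ and letting $w_j\to\infty$ shows that $\inf f\le f_j$ for every $j$.

We next show that the infimum is not attained. Given $w$, let $\beta=(\lambda_2,\dots,\lambda_p)^\top$ and $D=\operatorname{diag}(d_i)$, where $d_i=w_i^2+\lambda_i^2$. Then
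$$f(w)=\|ww^\top-(D-\beta\beta^\top)\|_F^2.$$
The matrix $D-\beta\beta^\top$ has a leading eigenvector with exactly one positive entry:

- If the largest $d_i$ occurs at two indices $j,k$, take $\lambda_ke_j-\lambda_je_k$.
- Otherwise, the equation $\sum_i\lambda_i^2/(d_i-x)=1$ has a root $x$ strictly between the two largest $d_i$. By interlacing, $x$ is the leading eigenvalue. Its eigenvector has entries $\lambda_i/(d_i-x)$.

A nonnegative multiple $w'$ of this vector gives a best positive semidefinite approximation of rank at most one to $D-\beta\beta^\top$. Hence $f(w')\le f(w)$.

Let $j$ index the positive entry of the eigenvector. Since $w'_iw'_k\ge0$ for $i,k\ne j$, we have $f(w')\ge f_j$. Equality would require $w'_jw'_i=-\lambda_j\lambda_i$ for all $i\ne j$, and $w'_iw'_k=0$ for all distinct $i,k\ne j$. These are incompatible because $p\ge4$. Thus $f(w)>\inf f$.

A minimising sequence is therefore unbounded, while its products $w_iw_k$, $i\ne k$, are bounded. Along a subsequence, one coordinate $w_j$ diverges and the others tend to zero. Then
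$$f(w)=f_j+2\sum_{i\ne j}(w_jw_i+\lambda_j\lambda_i)^2+o(1),$$
and $\inf f\le f_j$ gives the last limit. ∎

**Lemma A4.** *There is a $\delta>0$ with the following property. Let $\nu=\|S-\Sigma_*\|\in(0,\delta)$ and $\sigma>0$, and suppose that*
$$\text{(a)}\ \ \|(S-\Sigma_*)/\nu+e_1e_1^\top\|<\delta\qquad\text{or}\qquad\text{(b)}\ \ \nu^3<\delta\sigma^2.$$
*Then, for $q=2$ and either penalty in (2), every minimiser of $F+\sigma^2Q$ has $\|\Psi-\Psi_*\|>\delta$.*

*Proof.* Otherwise there is a sequence of minimisers $\theta$ with $\Psi\to\Psi_*$ and $\nu\to0$, along which either $(S-\Sigma_*)/\nu\to-e_1e_1^\top$ or $\nu^3/\sigma^2\to0$. Put $\epsilon=\psi_1+\nu\to0$ and $\xi=\|\Sigma-S\|$.

*Step 1: bounding the effect of the penalty.* The value $F(\Sigma)$ is bounded. To see this, compare $\theta$ with $(0,I)$ for Akaike's penalty, and with $(\lambda\lambda^\top,\Psi)$ for that of Hirose et al. So $\Sigma$ stays in a compact set of positive definite matrices, and $G_{11}=\Sigma_{11}-\psi_1$ is bounded away from zero.

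Stationarity in $\psi_1$ equates $(\nabla F)_{11}$ with $\sigma^2G_{11}/\psi_1^2$ or $\sigma^2S_{11}/\psi_1^2$. Hence
$$\sigma^2\le C\psi_1^2\xi. \tag{S4}$$

Call $\theta'$ a competitor if $\psi'_1=\psi_1$, $\Psi'\to\Psi_*$ and $\Sigma'\to\Sigma_*$. Akaike's $Q$ equals $\sum_j\Sigma_{jj}/\psi_j-p$. For both penalties, therefore,
$$|Q(\theta')-Q(\theta)|\le C+\|\Sigma'-\Sigma\|/\psi_1.$$
Optimality and (S4) give
$$F(\Sigma)\le F(\Sigma')+C\epsilon\xi\,(\epsilon+\|\Sigma'-\Sigma\|).$$

The competitor $(\lambda\lambda^\top,\Psi_*+\psi_1e_1e_1^\top)$ has $\|\Sigma'-S\|\le\epsilon$. By (S1), $\xi^2\le C\epsilon^2+C\epsilon\xi(\epsilon+\xi)$, so $\xi=O(\epsilon)$. Every competitor thus satisfies
$$F(\Sigma)\le F(\Sigma')+C\epsilon^2(\epsilon+\|\Sigma'-\Sigma\|). \tag{S5}$$
If $\nu^3/\sigma^2\to0$, then (S4) gives $\nu=o(\epsilon)$. In either case, $S=\Sigma_*-\nu e_1e_1^\top+o(\epsilon)$.

*Step 2: the limiting residual.* Let $L=I-(\lambda-e_1)e_1^\top$. Then
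$$L\lambda=e_1,\qquad Le_1=(1,-\lambda_2,\dots,-\lambda_p)^\top,\qquad Le_i=e_i\ \ (i\ge2),$$
and so $L\Sigma_*L^\top=I$. Put $R=L(\Sigma-S)L^\top/\epsilon$, which is bounded. By (S2), applied at $\Sigma_*$,
$$F(\Sigma)=\tfrac14\epsilon^2\{\|R\|_F^2+o(1)\}.$$

Take $A=\{1\}$ in Lemma A1. Then $G=gg^\top+M$, where $g=Ge_1/\sqrt{G_{11}}=\lambda+O(\epsilon)$ and $M=\epsilon vv^\top$ for some $v$ with $v_1=0$. Since $Lg=e_1+O(\epsilon)$,
$$R_{ik}=v_iv_k+\lambda_i\lambda_k+o(1)\qquad(i\ne k;\ i,k\ge2).$$

Fix any $w$ with $w_1=0$, and define $z$ by $Lz=(-\frac12,\lambda_2,\dots,\lambda_p)^\top$. Consider the competitor with
$$G'=(\lambda+\epsilon z)(\lambda+\epsilon z)^\top+\epsilon ww^\top,\qquad \psi'_i=1-\epsilon(w_i^2+\lambda_i^2)\quad(i\ge2).$$
The first row and the diagonal of its residual $R'$ tend to zero, and $\|R'\|_F^2\to f(w)$. So (S5) gives $\limsup\|R\|_F^2\le\inf f$.

It follows that $v$ is a minimising sequence for $f$, and that the first row and the diagonal of $R$ tend to zero. Pass to the subsequence and index $j$ of Lemma A3. Then $R_{ik}\to\lambda_i\lambda_k$ for distinct $i,k\notin\{1,j\}$, and all other entries of $R$ tend to zero.

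*Step 3: an improvement.* Let $t=M_{jj}=\epsilon v_j^2$, so that $t/\epsilon\to\infty$. Also $t\to0$, because $G$ and $gg^\top$ both tend to $\lambda\lambda^\top$.

The vector $b$ of Lemma A1 has $b_1=b_j=0$, and $b_i=-\epsilon\lambda_j\lambda_i+o(\epsilon)$ otherwise. In particular, $Lb=b$. The choice $t'=2t$ gives a competitor with $\Sigma'=\Sigma-bb^\top/(2t)$. By (S3),
$$F(\Sigma)-F(\Sigma')=\frac{\epsilon}{4t}\,b^\top Rb+o(\epsilon^3/t)=\frac{\epsilon^3}{4t}\{\lambda_j^2f_j+o(1)\}.$$
But (S5) bounds the left side by $C(\epsilon^3+\epsilon^4/t)=o(\epsilon^3/t)$. This is a contradiction. ∎

*Proof of Theorem 1.* Every subsequence has a further subsequence along which $\sqrt n(S-\Sigma_*)$ converges to a nondegenerate normal distribution on the symmetric matrices. Condition (a) of Lemma A4 defines a nonempty open cone, so its probability has positive lower limit. That condition does not involve $c_n$.

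Moreover, $\nu^3/\sigma^2=O_p(1)/(\sqrt n\,c_n)$. Under the assumption of part (b), condition (b) of the lemma therefore holds with probability tending to one. Since $\nu\to0$ in probability and $\Psi_n\to\Psi_*$, both parts follow after reducing $\delta$. ∎

### S3 The lower bound

The first lemma concerns the likelihood alone. Its use of three disjoint sets of items recalls the classical formulae for communalities (Albert, 1944; Ihara and Kano, 1986). For $q=1$, directions such as $E_*$ below appear in the tangent cone found by Drton (2009). What we need in addition is the third-order gain in likelihood along these directions.

**Lemma A5.** *Under L1, there are a symmetric matrix $Z_*$ and a constant $\gamma>0$ with the following property. Suppose that*
$$S=\Sigma_0+\epsilon Z,\qquad\|Z-Z_*\|\le\gamma,\qquad0<\epsilon/\gamma\le r\le\gamma.$$
*For every $\theta\in\Theta$ with $d(\theta,\theta_0)\le r$, there is a $\theta'\in\Theta$ with*
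$$d(\theta',\theta_0)\le6r\qquad\text{and}\qquad F(\Sigma')\le F(\Sigma)-\gamma\epsilon^3/r.$$

*Proof.* Let $m=q-q_0$, and choose disjoint sets $J_1,J_2,J_3$ of $q$ items each. The vectors supported on $J_i$ and annihilated by $\Lambda_0^\top$ form a space of dimension at least $m$. We can therefore choose $p\times m$ matrices $N_i$ and $U_i$, supported on the rows in $J_i$, such that the columns of $U_i$ are distinct coordinate vectors and
$$\Lambda_0^\top N_i=0,\qquad N_i^\top U_i=I_m.$$

Put
$$E_*=U_1(U_2+U_3)^\top+(U_2+U_3)U_1^\top.$$
Then $N_2^\top E_*N_1=N_3^\top E_*N_1=I_m$ and $N_2^\top E_*N_3=0$. Let $W$ be the symmetric matrix with $\langle W,X\rangle=\operatorname{tr}(N_2^\top XN_3)$ for all symmetric $X$.

Choose $\kappa>0$ so small that $|X-E_*|\le2\kappa|W|$ implies $\|N_i^\top XN_1-I_m\|\le1/10$ for $i=2,3$. Set
$$Z_*=E_*-\kappa W.$$

Suppose that no $\gamma$ works. Then there is a sequence with $Z\to Z_*$, $r\to0$, $\epsilon/r\to0$ and $d(\theta,\theta_0)\le r$, along which
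$$F(\Sigma)\le\inf\{F(\Sigma'):d(\theta',\theta_0)\le6r\}+o(\epsilon^3/r). \tag{S6}$$

*Step 1: a first comparison.* Append to $\Lambda_0$ the $m$ columns of $r^{1/2}U_1+\epsilon r^{-1/2}(U_2+U_3)$, and take $\Psi'=\Psi_0-rU_1U_1^\top$. This parameter has $d(\theta',\theta_0)=2r+o(r)$ and $\Sigma'=\Sigma_0+\epsilon E_*+o(\epsilon)$.

By (S1) and (S6), $(\Sigma-\Sigma_0)/\epsilon$ is bounded. Pass to a subsequence on which it converges to a matrix $E$. By (S2),
$$|E-Z_*|\le|E_*-Z_*|=\kappa|W|. \tag{S7}$$
In particular, $|E-E_*|\le2\kappa|W|$.

*Step 2: $E=E_*$.* Take $A$ and $M$ from Lemma A2. Write $M=VV^\top$ with $V$ of size $p\times m$, and put $X_i=N_i^\top V$.

For $i\ne k$, the matrices $N_i$ and $N_k$ have disjoint supports and are annihilated by $G_0$. Thus $N_i^\top GN_k=N_i^\top(\Sigma-\Sigma_0)N_k$. Also $G_{A\cdot}N_i=O(\epsilon)$ by Lemma A2(i). Consequently,
$$X_iX_k^\top=N_i^\top MN_k=\epsilon\{N_i^\top EN_k+o(1)\}\qquad(i\ne k).$$

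By the choice of $\kappa$, the square matrices $X_1$ and $X_2$ are eventually invertible, and
$$H=X_3X_2^{-1}=(X_3X_1^\top)(X_2X_1^\top)^{-1}$$
satisfies $\|H-I_m\|\le1/2$. Hence $\operatorname{tr}(X_2X_3^\top)=\operatorname{tr}(X_2^\top HX_2)\ge0$, and so $\langle W,E\rangle\ge0$. As $\langle W,E_*\rangle=0$,
$$|E-Z_*|^2\ge|E-E_*|^2+\kappa^2|W|^2.$$
Together with (S7), this gives $E=E_*$. Therefore $\Sigma-S=\epsilon\{\kappa W+o(1)\}$.

*Step 3: a second comparison.* We have $N_2^\top MN_1=\epsilon\{I_m+o(1)\}$, and $N_1$ is supported on $J_1$. Along a subsequence, some fixed $j\in J_1$ therefore has $\|N_2^\top Me_j\|\ge\epsilon/C$.

Take $t$ and $b$ from Lemma A1. Since $Me_j\ne0$, we have $t>0$. Lemma A2(ii) gives $\|b\|\le C\epsilon$ and, eventually, $t\le2r$. Because $j\notin J_2\cup J_3$, we have $N_2^\top b=N_2^\top Me_j$ and $N_3^\top b=HN_2^\top b$. So
$$\langle W,bb^\top\rangle=(N_2^\top b)^\top H(N_2^\top b)\ge\epsilon^2/C.$$

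Apply Lemma A1 with $1/t'=1/t-1/(4r)$. Then $t<t'\le2t$, so $\theta'\in\Theta$ eventually and $d(\theta',\theta_0)\le5r+o(r)$. Also $\Sigma'=\Sigma-bb^\top/(4r)$. By (S3),
$$F(\Sigma)-F(\Sigma')=\frac{\kappa\epsilon}{8r}\langle W,bb^\top\rangle+o(\epsilon^3/r)\ge\frac{\epsilon^3}{Cr},$$
which contradicts (S6). ∎

**Lemma A6.** *If $P$ has smoothness $s$ and $\theta_0\in\Theta$, then $|P(\theta)-P(\theta_0)|\le C\,d(\theta,\theta_0)^{s/2}$ whenever $d(\theta,\theta_0)$ is sufficiently small.*

*Proof.* Let $r=d(\theta,\theta_0)$ and $\Lambda_1=G\Lambda_0(\Lambda_0^\top G\Lambda_0)^{-1/2}$. This is a smooth function of $G$ that equals $\Lambda_0$ at $G_0$, so $\Lambda_1=\Lambda_0+O(r)$.

The matrix $G-\Lambda_1\Lambda_1^\top$ is positive semidefinite, has rank at most $q-q_0$, and is $O(r)$. After a rotation, therefore, $\Lambda=[\Lambda_1,\Lambda_2]$ with $\Lambda_2=O(r^{1/2})$. This proves the claim for $s\le1$.

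For $s>1$, $P$ is even in $\Lambda_2$, so its gradient in $\Lambda_2$ vanishes at $\theta_0$. A first-order expansion gives the bound $C(r+r^{s/2})$. ∎

*Proof of Theorem 2.* Suppose that both rates hold. Choose $a'$ with $3/(6+s)<a'<\min(a,1/2)$, and let $r_n=n^{-a'}$.

Under $\theta_0$, the event $\|\sqrt n(S-\Sigma_0)-Z_*\|\le\gamma$ has positive limiting probability. The event $d(\tilde\theta,\theta_0)\le r_n$ has probability tending to one. The two events therefore intersect for all large $n$. On their intersection, apply Lemma A5 with $\epsilon=n^{-1/2}$. Optimality and Lemma A6 give
$$\gamma n^{-1/2}/r_n\le c_n\{P(\tilde\theta)-P(\theta')\}\le Cc_nr_n^{s/2}.$$
As $c_n$ is deterministic,
$$c_n\ge C^{-1}n^{-1/2}r_n^{-1-s/2}\quad\text{for all large }n. \tag{S8}$$

Now define
$$B(r)=\inf\{Q(\theta):\theta\in\Theta,\ d(\theta,\theta_*)\le r\}.$$
This function is finite and nonincreasing. It tends to infinity as $r\downarrow0$. Indeed, any sequence with $d(\theta,\theta_*)\to0$ has bounded loadings, and P2 applies to its convergent subsequences.

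Under $\theta_n$, with probability tending to one, $d(\tilde\theta,\theta_*)\le r_n$ and $\|S-G_*-\Psi_*\|\le r_n$. On this event, every $\theta$ within $2r_n$ of $\theta_*$ has $F(\Sigma)\le Cr_n^2$. Since $F\ge0$, optimality gives
$$c_nB(r_n)\le Cnr_n^2+c_nB(2r_n).$$
This inequality is also deterministic. Combined with (S8), it yields
$$B(r_n)-B(2r_n)\le Cn^{3/2}r_n^{3+s/2}=Cn^{-\chi},\qquad\chi=\{a'(6+s)-3\}/2>0.$$

Take $n=2^k$. Because $r_{2^{k-1}}\le2r_{2^k}$, we obtain $B(r_{2^k})-B(r_{2^{k-1}})\le C2^{-k\chi}$ for all large $k$. These increments are summable, which contradicts $B(r)\to\infty$.

For the last assertion, choose an item with a nonzero row in $\Lambda_0$. Obtain $\theta_n$ and $\theta_*$ from $\theta_0$ by replacing that item's error variance by $1/n$ and $0$, respectively. Then L2 holds, and $\theta_0$ and all $\theta_n$ belong to a single $\mathcal K_\eta(\Lambda_0)$. ∎

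### S4 The upper bounds

**Lemma A7.** *For $0<s\le2$, $P_s$ is a penalty of smoothness $s$.*

*Proof.* Condition P1 is clear. Along a sequence as in P2, $T\to\infty$. Also $y_1\to1$, because $1-y_1$ is the smallest eigenvalue of $\Sigma^{-1/2}\Psi\Sigma^{-1/2}$. So P2 holds.

For P3, let $X=T^{1/2}\Sigma^{-1/2}\Lambda$, which is smooth on $\Theta$, and let $h(x)=\log(1+|x|^s)$. Then
$$-P_s=\tfrac12\operatorname{tr}h(Y),\qquad Y=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
For $s\le1$, the claim follows because $h$ is locally Hölder of order $s$ and eigenvalues are Lipschitz.

For $s>1$, the gradient of $\operatorname{tr}h(Y)$ is $h'(Y)$, as follows by approximating $h'$ locally uniformly by polynomials. Let $Y$ and $\bar Y$ have orthonormal eigenpairs $(x_i,v_i)$ and $(\bar x_k,\bar v_k)$. Then, locally,
$$\|h'(Y)-h'(\bar Y)\|_F^2=\sum_{i,k}\{h'(x_i)-h'(\bar x_k)\}^2(v_i^\top\bar v_k)^2\le C\|Y-\bar Y\|_F^{2(s-1)}.$$
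The inequality uses the Hölder continuity of $h'$ and Jensen's inequality. ∎

Theorems 3 and 4 both follow from one deterministic bound, which therefore applies to random scalings as well. Put $\alpha=s/2$ and $\phi(x)=\log(1+x^\alpha)$.

**Lemma A8.** *Let $\Lambda_0$ satisfy R, let $\theta_0\in\mathcal K_\eta(\Lambda_0)$, and fix $K\ge1$. Suppose that $\|S-\Sigma_0\|\le\nu\le K\sigma$, with $\sigma$ sufficiently small. Define*
$$\underline\psi=\min_j\psi_{0j},\qquad\omega=\underline\psi+\sigma,\qquad\zeta=\nu+\frac{\sigma^2}{\omega},\qquad\tau=\zeta+\Big(\frac{\zeta^3\omega^\alpha}{\sigma^2}\Big)^{1/(1+\alpha)}.$$
*Then every minimiser $\tilde\theta$ of $F-\sigma^2P_s$ satisfies*
$$\|\tilde\Sigma-\Sigma_0\|\le C\zeta\qquad\text{and}\qquad d(\tilde\theta,\theta_0)\le C\tau.$$
*The constants and the threshold for $\sigma$ depend only on $\Lambda_0,q,\eta,s$ and $K$.*

*Proof.* Let $Q=-P_s$ and $y_{q+1}=0$. The $y_k$ are the leading eigenvalues of $\Sigma^{-1/2}G\Sigma^{-1/2}$. Hence $y_k\asymp\operatorname{eig}_k(G)$ when $\Sigma$ is near $\Sigma_0$. We use repeatedly that
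$$\phi(zx)\le\phi(x)+\log z\qquad(z\ge1). \tag{S9}$$

*Step 1: a lower bound on the penalty.* For $0\le u\le1$, let $\theta_u=(G_0,\Psi_0+uI)$. Suppose that $\epsilon=\|\Sigma-\Sigma_0\|$ is small. Lemma A2(iii) gives, term by term,
$$\frac{T(\theta_u)}{T(\theta)}\le(1+Cu)(1+C\epsilon)\Big(1+\frac{C\epsilon}{\underline\psi+u}\Big).$$
It also gives $y_k(\theta)\ge y_k(\theta_0)-C\epsilon$. For $k\le q_0$, we have $y_k(\theta_0)\ge1/C$ and $y_k(\theta_u)\le y_k(\theta_0)$. For $k>q_0$, we have $y_k(\theta_u)=0$. By (S9),
$$Q(\theta)\ge Q(\theta_u)+\phi(Ty_{q_0+1})-C\Big(u+\frac{\epsilon}{\underline\psi+u}\Big). \tag{S10}$$

*Step 2: the fitted covariance matrix.* Take $u=\sigma^2/\omega$. Then $u\le\sigma$, $\underline\psi+u\ge\omega/2$ and $\zeta\le(K+1)\sigma$. Hence $Q(\theta_u)\le C\log(1/\sigma)$, and optimality gives
$$F(\tilde\Sigma)\le C\zeta^2+C\sigma^2\log(1/\sigma).$$
Thus $\epsilon=\|\tilde\Sigma-\Sigma_0\|$ is small, and (S10) applies to $\tilde\theta$.

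Write $\tilde T=T(\tilde\theta)$ and $\tilde y=y_{q_0+1}(\tilde\theta)$. Compare again with $\theta_u$, now using (S1), (S10) and $\sigma^2=u\omega\le Cu$. This gives
$$C^{-1}\epsilon^2+\sigma^2\phi(\tilde T\tilde y)\le C(\zeta^2+\zeta\epsilon).$$
It follows that $\epsilon\le C\zeta$, and then that $\tilde T\tilde y\le C$.

Lemma A2(iii) gives $\tilde T\ge1/(C\omega)$. By Lemma A2(iv),
$$d(\tilde\theta,\theta_0)\le C(\zeta+\omega\,\tilde T\tilde y). \tag{S11}$$
Let $K_1\ge4$ be a constant, to be fixed below. If $\omega\le K_1\tau$, then (S11) finishes the proof.

*Step 3: shrinking the surplus factors.* Suppose that $\omega>K_1\tau$. Since $\tau\ge\sigma^2/\omega$, we have $\sigma\le\omega/2$. Hence $\underline\psi\ge\omega/2>K_1\tau/2$.

Take $A$ and $M$ for $\tilde\theta$ from Lemma A2. The off-diagonal entries of $M$ are $O(\zeta)$. Visit each item $j$ once, and apply Lemma A1 with $t'=\tau$ if the current $M_{jj}$ exceeds $\tau$.

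Each application leaves $G-M$ unchanged. It changes $\Sigma$, and every entry of $M$ other than $M_{jj}$, by $O(\zeta^2/\tau)=O(\zeta)$. So the off-diagonal entries remain $O(\zeta)$ throughout the at most $p$ applications, and the final $M$ is $O(\tau)$. By Lemma A2(ii), the resulting $\theta'\in\Theta$ satisfies
$$\|\Sigma'-\tilde\Sigma\|\le C\zeta^2/\tau,\qquad d(\theta',\theta_0)\le C_1\tau,$$
where $C_1$ does not depend on $K_1$.

Fix $K_1\ge\max(4,4C_1)$, so that $C_1\tau\le\underline\psi/2$. Then
$$T(\theta')\le(1+C\tau/\omega)\,T(\theta_0)\le C/\omega,\qquad y_k(\theta')\le y_k(\theta_0)+C\tau.$$
Use (S9) for $k\le q_0$, and $\phi(x)\le x^\alpha$ for $k>q_0$. As $\alpha\le1$ and $\tau<\omega$,
$$Q(\theta')\le Q(\theta_0)+C(\tau/\omega)^\alpha.$$

By (S1), $F(\Sigma')-F(\tilde\Sigma)\le C\zeta^3/\tau$. Optimality and (S10) with $u=0$ now give
$$\phi(\tilde T\tilde y)\le C\Big\{\Big(\frac\tau\omega\Big)^\alpha+\frac\zeta\omega+\frac{\zeta^3}{\sigma^2\tau}\Big\}\le C\Big(\frac\tau\omega\Big)^\alpha,$$
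where the last step uses the definition of $\tau$. Since $\tilde T\tilde y$ is bounded, this implies $\tilde T\tilde y\le C\tau/\omega$. The claim follows from (S11). ∎

The probability of $\|S-\Sigma_0\|>Kn^{-1/2}$ tends to zero as $K\to\infty$, uniformly in $n$ and over $\mathcal K_\eta(\Lambda_0)$. In the remaining proofs we may therefore fix $K$ and take $\nu=Kn^{-1/2}$.

*Proof of Theorem 3.* Lemma A7 gives the first assertion. For the second, $\sigma=n^{-3/(6+s)}\ge n^{-1/2}$ and $n^{-3/2}=\sigma^{3+\alpha}$. As $\sigma\le\omega\le C$, we have $\zeta\le C\sigma$ and
$$\frac{\zeta^3\omega^\alpha}{\sigma^2}\le C\big(n^{-3/2}\sigma^{-2}+\sigma^4\omega^{\alpha-3}\big)\le C\sigma^{1+\alpha}.$$
Thus $\tau\le C\sigma$, and Lemma A8 gives the result. ∎

*Proof of Theorem 4.* Put $\omega_1=\underline\psi+n^{-1/2}$. For the pilot fit, $\sigma=n^{-1/2}$. Lemma A8 and Young's inequality give
$$d(\check\theta,\theta_0)\le C(n^{-1/2})^{1/(1+\alpha)}\omega_1^{\alpha/(1+\alpha)}\le\tfrac12\omega_1+Cn^{-1/2}.$$
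Hence $\min_j\check\psi_j+n^{-1/2}\asymp\omega_1$. Since $\check\Sigma=\Sigma_0+O(n^{-1/2})$, we also have $1/T(\check\theta)\asymp\min_j\check\psi_j$. Therefore
$$\hat c_n\asymp(\sqrt n\,\omega_1)^\alpha.$$

For the second fit, $\sigma^2=\hat c_n/n\to0$ and $n^{-1/2}\le\sigma\le C\omega_1$, so $\omega\asymp\omega_1$. It follows that
$$\frac{\sigma^2}{\omega}\le Cn^{-1/2}(\sqrt n\,\omega_1)^{\alpha-1}\le Cn^{-1/2}.$$
Thus $\zeta\le Cn^{-1/2}$ and $\zeta^3\omega^\alpha/\sigma^2\le Cn^{-(1+\alpha)/2}$. Hence $\tau\le Cn^{-1/2}$, and Lemma A8 completes the proof. ∎
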